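\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbf T}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\fin}{f_{\rm in}}
\newcommand{\fout}{f_{\rm out}}
\newcommand{\hP}{\widehat P}

\begin{document}

\title{Sharp Thresholds for Clustering Geometric Graphs\\ with Hidden Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact community recovery in the Soft Geometric Block Model from the graph alone. Suppose that the connection range covers $\omega(\log n)$ nodes and that the degrees are at least logarithmic. We then find the sharp threshold, for arbitrary connectivity functions, in any dimension and for any fixed number of communities. A spectral algorithm with local improvement attains it. We also settle the one-dimensional Geometric Block Model with radii $a\log n/n>b\log n/n>0$. Its communities can be recovered in polynomial time whenever $a>1$ and $a-b>1/2$, which matches the necessary condition of Galhotra, Mazumdar, Pal and Saha.
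\end{abstract}

\section{Introduction}

In many networks, two nodes are linked partly because they belong to the same group and partly because they are close in some space. The Soft Geometric Block Model (SGBM) describes this situation. Every node has a community label and a position on a torus, and the probability of an edge depends on both. When the positions are hidden, a clustering method has to separate the two effects using nothing but the graph.

Avrachenkov, Bobu and Dreveton \cite{ABD} showed that this can be done with a suitable higher-order eigenvector of the adjacency matrix, followed by a majority vote. Their theorem gives exact recovery of two equal communities. It requires degrees linear in the number $n$ of nodes, and conditions on the Fourier coefficients of the connectivity functions that isolate the relevant eigenvalue. They left open the sparse regime and the threshold for exact recovery there. Allem et al.\ \cite{Allem} extended the theorem to several equal communities under the same kind of assumptions. Avrachenkov, Sibemberg and Van Werde \cite{ASV} dispensed with eigenvalue isolation, and obtained almost exact recovery with degrees $\omega(\log n)$ on general latent spaces, when all connectivity functions are multiples of one fixed kernel. They mention sharp thresholds and shrinking connection ranges as open questions.

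The best studied sparse instance is the one-dimensional Geometric Block Model (GBM) of Galhotra, Mazumdar, Pal and Saha \cite{GMPS}. Nodes on a circle are joined up to distance $a\log n/n$ inside a community, and up to distance $b\log n/n$ across the two communities. Recovery is impossible if $a<1$ or $a-b<1/2$, and this is the threshold when the positions are revealed \cite{GMPS}. With hidden positions, the known algorithms \cite{GMPS,Chien,YuSu} need much more. For $b=1$, the guarantee of \cite{GMPS} requires $a\ge 8.96$. The recent guarantee of Yu and Su \cite{YuSu} requires $a-b>\frac{2+2\sqrt2}{3}\sqrt b+O(b^{1/4})$ as $b\to\infty$.

Sharp thresholds are known in two neighbouring settings. The first is that of observed positions, studied in \cite{ABS} and resolved in \cite{GNW,GJ,AKL}. The second is the Stochastic Block Model (SBM), whose threshold is given by the Chernoff--Hellinger divergence of Abbe and Sandon \cite{AS}. Esmaeili and Nosratinia \cite{EN} treat an SBM with an additional hidden variable taking finitely many values.

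This paper makes two contributions, both for hidden positions.

First, we consider the general SGBM. Let $N$ be the number of nodes within the connection range of a node, and let $D$ be the scale of the degrees. Assume that $N/\log n\to\infty$ and that $D$ is at least of order $\log n$. We identify a constant $I$ such that the threshold for exact recovery is
\[
ID=\log n ,
\]
and below it the optimal number of misclassified nodes is $ne^{-(1+o(1))ID}$ (Theorems~\ref{thm:strong} and~\ref{thm:lower}). The algorithm runs in polynomial time. The connectivity functions need only be measurable, the communities may have different sizes, and the connection range may shrink with $n$. In the dense model of \cite{ABD}, the Fourier conditions are replaced by a necessary and sufficient one: the two connectivity functions must not be translates of each other.

Second, we close the gap for the one-dimensional GBM, where $N$ is of order $\log n$ and a different method is needed. Exact recovery is possible in polynomial time whenever $a>1$ and $a-b>1/2$, for every $b>0$ (Theorem~\ref{thm:gbm}). Hiding the positions therefore does not move this threshold.

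Several ingredients come from earlier work. We estimate edge probabilities by eigenvalue thresholding, as in Chatterjee \cite{Chatterjee}. The idea that communities form separate connected sets in a spectral embedding, and can be found by density-based clustering \cite{Ester}, is from \cite{ASV}. The leave-one-out likelihood step follows Gao, Ma, Zhang and Zhou \cite{GMZZ}, and $I$ is the divergence of \cite{AS} minimised over a spatial shift. Chains of long edges appear in the connectivity analysis of \cite{GMPS}. Graph distances were combined with node counts in \cite{DDHM} to reconstruct geometric graphs. The main new ingredients are an error bound for the spectral estimate that holds in every small region of the torus (Proposition~\ref{prop:local}), and a way to find and recognise paths of almost maximal edges in the GBM (Lemma~\ref{lem:tight} and Proposition~\ref{prop:spread}).

Section~\ref{sec:model} defines the model. Section~\ref{sec:embedding} analyses the spectral embedding, from which Section~\ref{sec:consistency} derives the threshold for the SGBM. Section~\ref{sec:gbm} treats the GBM and can be read on its own. Section~\ref{sec:conclusion} lists the cases that remain open.

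\section{Model definition and notations}\label{sec:model}

\subsection{Notations}

We represent the torus $\T^d=\R^d/\Z^d$ by $[-\frac12,\frac12)^d$. The symbol $\|\cdot\|$ denotes the $\ell_\infty$ norm of a position and the operator norm of a matrix. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $M_u$ for row $u$ of a matrix $M$. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$. Constants $c,C>0$ do not depend on $n$ and may change from line to line. Inequalities are claimed for large $n$.

\subsection{Soft Geometric Block Model}

Fix a dimension $d\ge1$, a number $k\ge 2$ of communities, and positive proportions $\pi_1,\dots,\pi_k$ with sum one. Fix even measurable functions $f_{\alpha\beta}=f_{\beta\alpha}:\R^d\to[0,1]$, for $\alpha,\beta\in[k]$, that vanish outside $(-\frac12,\frac12)^d$. We exclude communities made of isolated nodes: for each $\alpha$, some $f_{\alpha\beta}$ has positive integral.

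The labelling $\sigma\in[k]^n$ is uniform among those with prescribed community sizes $n_\alpha=(\pi_\alpha+o(1))n$. The positions $X_1,\dots,X_n$ are uniform on $\T^d$, independent of each other and of $\sigma$. Given these, the entries $A_{uv}$, $u<v$, of the adjacency matrix are independent, with
\begin{equation}\label{eq:model}
\pr(A_{uv}=1\mid\sigma,X)=\rho\, f_{\sigma_u\sigma_v}\Big(\frac{X_v-X_u}{r}\Big).
\end{equation}
The sparsity $\rho=\rho_n$ lies in $(0,1]$. The range $r=r_n$ either equals $1$ for all $n$ or tends to $0$; any other constant range can be absorbed in the functions. Put
\[
N=nr^d,\qquad D=\rho N .
\]

\begin{example}\label{ex:sym}
The \emph{symmetric case} has $k=2$, $n_1=n_2$, $f_{11}=f_{22}=\fin$ and $f_{12}=\fout$. With $\rho=r=1$ it contains the model of \cite{ABD}. With $r=1$ and constant functions it is the SBM.
\end{example}

\begin{example}
The one-dimensional GBM is the symmetric case with $d=1$, $\rho=1$, $r=2a\log n/n$, $\fin(z)=1(|z|<\frac12)$ and $\fout(z)=1(|z|\le \frac{b}{2a})$.
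\end{example}

An estimator may use $A$ and the parameters of the model, but not the positions. Misclassified nodes are counted after the best permutation of the labels. An estimator is \emph{weakly consistent} if w.h.p.\ it misclassifies $o(n)$ nodes. It is \emph{strongly consistent}, or achieves \emph{exact recovery}, if w.h.p.\ it misclassifies none.

\subsection{The information constant}

Let $\mathcal X=\T^d$ if $r=1$, and $\mathcal X=\R^d$ if $r\to0$. For $p,q\in[0,1]$ and $0<t<1$ put
\[
h_t(p,q)=(1-t)p+tq-p^{1-t}q^t ,
\]
and define
\begin{equation}\label{eq:I}
I=\min_{\alpha\ne\beta}\ \inf_{y\in\mathcal X}\ \sup_{0<t<1}\ \sum_{i=1}^k\pi_i\int_{\mathcal X}h_t\big(f_{\alpha i}(z),f_{\beta i}(z-y)\big)\,dz .
\end{equation}
The shift $y$ appears because a node can be mistaken for a node of another community at another place.

The function $t\mapsto h_t(p,q)$ is nonnegative and concave. For an even integer $M$, every nonnegative concave function $\varphi$ on $(0,1)$ satisfies
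\begin{equation}\label{eq:grid}
\max_{0<i<M}\varphi(i/M)\ge(1-2/M)\sup\varphi .
\end{equation}
Indeed, if $t\le\frac12$ and $t'\ge t$ is the next grid point, then $\varphi(t')\ge\varphi(t)(1-t')/(1-t)$. The case $t>\frac12$ is symmetric.

\begin{remark}\label{rem:sym}
In the symmetric case, the substitution $z\mapsto y-z$ shows that the sum in \eqref{eq:I} is invariant under $t\mapsto1-t$. It is therefore largest at $t=\frac12$, and
\[
I=\frac12\inf_{y\in\mathcal X}\int_{\mathcal X}\Big(\sqrt{\fin(z)}-\sqrt{\fout(z-y)}\Big)^2dz .
\]
If both functions are nonincreasing in $\|z\|$, as in the Waxman Block Model of \cite{ABD}, the infimum is attained at $y=0$. This is because their superlevel sets are balls, and two balls overlap most when they are concentric.
\end{remark}

We call $s_u=(X_u/r,\sigma_u)$ the \emph{type} of node $u$. Types lie in $\T_r\times[k]$, where $\T_r$ is the torus of side $1/r$. We equip this space with the measure $\nu=\mathrm{Leb}\otimes\pi$ and put
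\[
W\big((x,\alpha),(x',\beta)\big)=f_{\alpha\beta}(x'-x),\qquad W_{uv}=W(s_u,s_v).
\]
For $r=1$ or $r\le\frac12$, each integral $\int h_t(W(s,\cdot),W(s',\cdot))\,d\nu$ with $s,s'$ of different labels equals a sum in \eqref{eq:I}, with $y$ the difference of the two positions.

Let $\kappa>0$ be the smallest $L^2(\nu)$ norm of a function $W(s,\cdot)$. Let $\Delta$ be the smallest $L^2(\nu)$ distance between $W(s,\cdot)$ and $W(s',\cdot)$ when $s,s'$ have different labels. This minimum is attained, because translation is continuous in $L^2$. Neither constant depends on $n$ for large $n$. Since $h_{1/2}(p,q)\ge(p-q)^2/8$, we have $I\ge\Delta^2/8$. Hence $I=0$ if and only if $\Delta=0$, that is, if and only if for some $\alpha\neq\beta$ and some $y$,
\begin{equation}\label{eq:twins}
f_{\alpha i}(z)=f_{\beta i}(z-y)\quad\text{for all $i$ and almost all } z\in\mathcal X .
\end{equation}

\section{The analysis of the spectral embedding}\label{sec:embedding}

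Throughout Sections~\ref{sec:embedding} and~\ref{sec:consistency} we assume that
\begin{equation}\label{eq:regime}
N/\log n\to\infty\qquad\text{and}\qquad D\ge c_0\log n\quad\text{for some } c_0>0 .
\end{equation}

\subsection{Typical positions}

Tile $\T_r$ by a grid of equal cubes with side in $[1,2)$, called \emph{boxes}. Two boxes are \emph{neighbours} if they coincide or touch. If the boxes of $u$ and $v$ are not neighbours, then $W_{uv}=0$ and the rows $W_u,W_v$ have disjoint supports. Given an integer $m$, split each box into $m^d$ equal subcubes. A \emph{cell} is the set of nodes with a given label in a given subcube.

\begin{lemma}\label{lem:typical}
Fix $m$ and a bounded measurable $h:[0,1]^2\to\R$ with $h(0,0)=0$. W.h.p., uniformly in the nodes $u,v$,
\[
\frac1N\sum_jh(W_{uj},W_{vj})=\int h\big(W(s_u,\cdot),W(s_v,\cdot)\big)\,d\nu+o(1).
\]
Also, w.h.p.\ every box has at most $2^{d+1}N$ nodes and every cell has at least $\frac12\pi_{\min}m^{-d}N$ nodes.
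\end{lemma}

\begin{proof}
Given $\sigma$, $X_u$ and $X_v$, the terms with $j\ne u,v$ are independent and bounded, and each is nonzero with probability at most $2r^d$. The mean of the left-hand side is the integral up to $o(1)$. By Bernstein's inequality, a deviation by any fixed amount has probability at most $2e^{-cN}$. Since $N/\log n\to\infty$, a union bound over the pairs applies. The same argument applies to the $O(n)$ boxes and cells.
\end{proof}

Until Section~\ref{sec:lower} we condition on types for which Lemma~\ref{lem:typical} holds, with the value of $m$ and the finitely many functions $h$ used below. In particular, every row of $W$ has at most $2N$ nonzero entries.

Put $\zeta_u=W_u/\sqrt N$ and fix $\gamma>0$. Use $h=(p-q)^2$, $h=p^2$ and the continuity of translation in $L^2$. For $m=m(\gamma)$ large enough we obtain
\begin{equation}\label{eq:zeta}
\begin{aligned}
&|\zeta_u-\zeta_v|\le\gamma/4&&\text{if $\sigma_u=\sigma_v$ and the subcubes of $u,v$ coincide or touch},\\
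&|\zeta_u-\zeta_v|\ge\Delta/2&&\text{if }\sigma_u\ne\sigma_v,\\
&\kappa/2\le|\zeta_u|\le2&&\text{for all }u .
\end{aligned}
\end{equation}

\subsection{Local accuracy of the embedding}

Let $P=\rho\,(W_{uv})_{u,v}$ and $E=A-P$. We use the following bound of Bandeira and van Handel \cite[Corollary~3.12 and Remark~3.13]{BvH}. Let $Y$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centred and in $[-1,1]$. If $\sum_j\E Y_{ij}^2\le s^2$ for all $i$, then $\pr(\|Y\|\ge Cs+t)\le ne^{-t^2/C}$ for all $t\ge0$, where $C$ is universal. The diagonal of $E$ has norm at most $1$, so by \eqref{eq:regime}, w.h.p.
\begin{equation}\label{eq:noise}
\|E\|\le C\sqrt D .
\end{equation}

Put $\tau=D^{3/4}$. Let $\Pi$ be the orthogonal projection on the span of the eigenvectors of $A$ whose eigenvalues exceed $\tau$ in absolute value. The spectral estimate and the embedding are
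\begin{equation}\label{eq:embedding}
\hP=A\Pi,\qquad \xi_u=\frac{\hP_u}{\rho\sqrt N}.
\end{equation}
Call $u$ \emph{accurate} if $|\xi_u-\zeta_u|\le\gamma/3$. When $r\to0$, it is not enough to know that most nodes are accurate, since the exceptions could fill whole boxes. The next proposition rules this out.

\begin{proposition}\label{prop:local}
If \eqref{eq:noise} holds, then $\|\hP-P\|\le2\tau$, and every box contains at most $CN/\sqrt D=o(N)$ nodes that are not accurate.
\end{proposition}

\begin{proof}
Since $\|A(\mathrm{Id}-\Pi)\|\le\tau$ and $\|E\|\le\tau$, both $\hP-P$ and $P(\mathrm{Id}-\Pi)$ have norm at most $2\tau$. We bound the rows of the two terms in
\[
\hP-P=E\Pi-P(\mathrm{Id}-\Pi).
\]

(i) Let $S$ be the cell of $u$, with indicator vector $\mathbf 1_S$. By \eqref{eq:zeta}, the row $P_u$ is within $\frac\gamma4\rho\sqrt N$ of the average row $\mathbf 1_S^{\mathrm T}P/|S|$. Since $|S|\ge cN$ and $\tau=o(\rho N)$,
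\[
|P_u(\mathrm{Id}-\Pi)|\le\frac\gamma4\rho\sqrt N+\frac{2\tau}{\sqrt{|S|}}=\Big(\frac\gamma4+o(1)\Big)\rho\sqrt N .
\]

(ii) Let $H$ be the pseudo-inverse of $A\Pi$. Then $\|H\|\le1/\tau$, $AH=\Pi$ and $\Pi H=H$, so that $\Pi=PH+E\Pi H$. As $\|E\|\|H\|\le CD^{-1/4}<1$, iterating this identity gives
\[
E\Pi=\sum_{j\ge1}E^jPH^j .
\]
Fix a box. Let $J_j$ be the coordinate projection on the nodes whose boxes can be reached from it by $j$ moves between neighbours. There are at most $(2j+1)^d$ such boxes, so $\|J_jP\|_F^2\le C(2j+1)^dD^2$. The matrix $E$ vanishes between boxes that are not neighbours, so $J_0E^j=J_0E^jJ_j$. Therefore
\[
\|J_0E\Pi\|_F\le\sum_{j\ge1}\|E\|^j\,\|J_jP\|_F\,\|H\|^j\le CD\sum_{j\ge1}(2j+1)^{d/2}(CD^{-1/4})^j\le CD^{3/4}.
\]
Since $\rho^2N=D^2/N$, at most $CN/\sqrt D$ rows of $E\Pi$ in this box have norm above $\frac{\gamma}{24}\rho\sqrt N$. By (i), all other nodes of the box are accurate.
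\end{proof}

\section{Consistency of spectral clustering}\label{sec:consistency}

We first cluster the embedded points by density (Algorithm~\ref{alg:spectral}). We then relabel each node by a likelihood test (Algorithm~\ref{alg:improve}), and finally show that no estimator does better.

\begin{algorithm}[ht]
\caption{Spectral clustering by density.}\label{alg:spectral}
\KwInput{Adjacency matrix $A$, scales $\rho,N$, constants $\gamma,\delta>0$.}
\KwOutput{Disjoint clusters of nodes.}
Compute $\hP$ and the points $\xi_u$ by \eqref{eq:embedding}.\\
Call $u$ a \emph{core} if $|\xi_u|\ge3\gamma$ and at least $\delta N$ nodes $v$ satisfy $|\xi_u-\xi_v|\le\gamma$.\\
Link two cores $u,v$ if $|\xi_u-\xi_v|\le\gamma$, and return the connected components.
\end{algorithm}

\subsection{Weak consistency}

\begin{theorem}\label{thm:weak}
Assume \eqref{eq:regime} and $I>0$. Let $0<\gamma\le\min(\Delta,\kappa)/10$ and $\delta=\frac14\pi_{\min}m(\gamma)^{-d}$. If \eqref{eq:noise} holds, then Algorithm~\ref{alg:spectral} returns exactly $k$ clusters, one for each community, and each contains all accurate nodes of its community. Every core $u$ shares its cluster with an accurate node $u^*$ such that $|\xi_u-\xi_{u^*}|\le\gamma$. In particular, the algorithm is weakly consistent.
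\end{theorem}

\begin{proof}
By \eqref{eq:zeta}, two accurate nodes with the same label in equal or touching subcubes are embedded within $\gamma/4+2\gamma/3<\gamma$ of each other. An accurate node has $|\xi_u|\ge\kappa/2-\gamma/3\ge3\gamma$. By Proposition~\ref{prop:local}, each cell has at least $\delta N$ accurate nodes. Thus all accurate nodes are cores. Since the grid of subcubes is connected, the accurate nodes of one community lie in one cluster.

Let $u$ be any core, and let $S=\{v:|\xi_u-\xi_v|\le\gamma\}$. Then
\[
\Big|\frac1{|S|}\sum_{v\in S}(\xi_v-\zeta_v)\Big|\le\frac{\|\hP-P\|}{\rho\sqrt{N|S|}}\le\frac{2\tau}{\sqrt\delta D}=o(1).
\]
The average of $\xi_v$ over $S$ has norm at least $2\gamma$, so the average of $\zeta_v$ has norm at least $\gamma$. In other words,
\[
\sum_{v,w\in S}\langle\zeta_v,\zeta_w\rangle\ge\gamma^2|S|^2 .
\]
Each term is at most $4$, and it vanishes unless the boxes of $v$ and $w$ are neighbours. Hence the neighbours of some box, at most $3^d$ in number, contain at least $\gamma^2\delta N/4$ members of $S$. By Proposition~\ref{prop:local} one of these members is accurate, and we call it $u^*$. If $u$ itself is accurate, we take $u^*=u$.

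If two cores $u,v$ are linked, then $|\zeta_{u^*}-\zeta_{v^*}|\le3\gamma+2\gamma/3<\Delta/2$, so $\sigma_{u^*}=\sigma_{v^*}$. Thus $\sigma_{u^*}$ is constant on each cluster, and different communities give different clusters. Finally, only $o(n)$ nodes are not accurate.
\end{proof}

\subsection{Strong consistency with local improvement}

Fix $\theta\in(0,1)$, and let $\bar x$ denote the point of $[\theta,1]$ closest to $x\in\R$. For a node $v$ and a vector $q=(q_j)_{j\ne v}$, define the score
\[
L_v(q)=\sum_{j\ne v}\Big(A_{vj}\log\frac{\bar q_j}{\theta}-\rho(\bar q_j-\theta)\Big).
\]
Up to a term that does not depend on $q$, this is the Poisson log-likelihood of row $v$ with means $\rho\bar q_j$. The estimated rows of the other nodes serve as candidates for $q$, so no position has to be estimated.

\begin{algorithm}[ht]
\caption{Spectral clustering with local improvement.}\label{alg:improve}
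\KwInput{Adjacency matrix $A$, scales $\rho,N$, constants $\gamma,\delta,\theta>0$.}
\KwOutput{Labelling $\widehat\sigma$.}
Run Algorithm~\ref{alg:spectral} on the graph, obtaining clusters $\mathcal C_1,\dots,\mathcal C_k$.\\
\For{$v=1,\dots,n$}{
Run Algorithm~\ref{alg:spectral} on the graph without $v$, with spectral estimate $\hP^{(v)}$.\\
Find a core $u$ of this run that maximises $L_v(\hP^{(v)}_u/\rho)$.\\
Let $\widehat\sigma_v$ be the index $\alpha$ for which $\mathcal C_\alpha$ shares the most nodes with the cluster of $u$ in this run.
}
\end{algorithm}

\begin{theorem}\label{thm:strong}
Consider the SGBM \eqref{eq:model}, and assume \eqref{eq:regime} and $I>0$. For every $\eps\in(0,1)$ there are constants $\gamma,\delta,\theta$ such that w.h.p.\ Algorithm~\ref{alg:improve} misclassifies at most
\[
n\,e^{-(1-\eps)ID}
\]
nodes. In particular, exact recovery is possible in polynomial time if $\liminf ID/\log n>1$.
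\end{theorem}

\begin{proof}
Put $\eta=\eps I/12$. Choose an even $M$ with $2I/M\le\eta$, and then $\theta\in(0,1)$ with $8\theta^{1/M}\le\eta$. Put $\Lambda=I+1/c_0$, so that $ne^{-\Lambda D}\le e^{-ID}$. The constant $\gamma$ is chosen in step (i), and $\delta$ is as in Theorem~\ref{thm:weak}.

Inequality \eqref{eq:noise} passes to principal submatrices, and deleting one node does not affect the estimates of Section~\ref{sec:embedding}. So under \eqref{eq:noise}, Theorem~\ref{thm:weak} applies to all $n+1$ runs. The last line of the algorithm then matches their clusters correctly, because each cluster differs from its community in $o(n)$ nodes.

Fix $v$. Condition on the graph without $v$, and assume that it satisfies \eqref{eq:noise}. The variables $A_{vj}$ are still independent with means $\rho W_{vj}$. We bound the probability that the selected core $u$ has $\sigma_{u^*}\ne\sigma_v$. All vectors below are indexed by $j\neq v$.

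(i) \emph{The score is stable.} We claim that for $\gamma$ small enough, for every node $w$ and every fixed vector $q$ with $|q-W_w|\le2\gamma\sqrt N$,
\begin{equation}\label{eq:stable}
\pr\big(|L_v(q)-L_v(W_w)|>\eta D\big)\le e^{-\Lambda D}.
\end{equation}
Let $e_j=|\bar q_j-\overline W_{wj}|\le1$. Outside the support of $W_w$ we have $e_j\le q_j^2/\theta$. On the support, which has at most $2N$ elements, we use the Cauchy--Schwarz inequality. This gives $\sum_je_j\le\omega N$ with $\omega=3\gamma+4\gamma^2/\theta$. Hence, for every $\lambda>0$,
\[
|L_v(q)-L_v(W_w)|\le\frac1\theta\sum_jA_{vj}e_j+\omega D,
\qquad
\E\exp\Big(\lambda\sum_jA_{vj}e_j\Big)\le\exp(e^\lambda\omega D).
\]
Take $\lambda=2(\Lambda+1)/(\eta\theta)$, and then $\gamma\le\min(\Delta,\kappa)/10$ so small that $\omega\le\min(\eta/2,e^{-\lambda})$. Markov's inequality gives \eqref{eq:stable}.

(ii) \emph{Only boundedly many competitors matter.} Call a node \emph{near} if its box is a neighbour of the box of $v$, and \emph{far} otherwise. For each label other than $\sigma_v$, choose one representative in each near cell, and one far representative if there are far nodes. The number of representatives is bounded. For a far node $w$, the rows $W_v$ and $W_w$ have disjoint supports, so
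\[
L_v(W_w)=-\rho\sum_j(\overline W_{wj}-\theta).
\]
By Lemma~\ref{lem:typical}, this value is determined by $\sigma_w$ up to $o(D)$.

Let $u_0\neq v$ be an accurate node in the cell of $v$. We apply \eqref{eq:stable} to the following pairs $(q,w)$:
\begin{itemize}
\item $(\hP^{(v)}_{u_0}/\rho,\,v)$;
\item $(\hP^{(v)}_u/\rho,\,u^*)$ for every core $u$;
\item $(W_{w'},\,w)$ for every near node $w'$ with $\sigma_{w'}\ne\sigma_v$, where $w$ represents its cell.
\end{itemize}
The required distance bounds follow from \eqref{eq:zeta} and Theorem~\ref{thm:weak}. The exceptional events have total probability at most $2ne^{-\Lambda D}\le2e^{-ID}$. The selected core scores at least as much as the core $u_0$. So outside the exceptional events, a wrong selection implies that some representative $w$ satisfies
\begin{equation}\label{eq:competitor}
L_v(W_w)\ge L_v(W_v)-3\eta D .
\end{equation}

(iii) \emph{One competitor.} By Chernoff's bound and the inequality $1+x\le e^x$, for $0<t<1$ the probability of \eqref{eq:competitor} is at most
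\[
\exp\Big(3\eta D-\rho\sum_jg_t(W_{vj},W_{wj})\Big),\qquad g_t(p,q)=p-p(\bar q/\bar p)^t+t(\bar q-\bar p).
\]
We have $p(\bar q/\bar p)^t\le p^{1-t}q^t+\theta^t$ and $\bar q-\bar p\ge q-p-\theta$. Hence $g_t\ge h_t-2\theta^t$. Both functions vanish at $(0,0)$, so at most $4N$ indices $j$ contribute. Since $\sigma_w\ne\sigma_v$, by \eqref{eq:grid} and Lemma~\ref{lem:typical} there is $t=i/M$ with
\[
\frac1N\sum_jg_t(W_{vj},W_{wj})\ge(1-2/M)I-8\theta^{1/M}-o(1)\ge I-3\eta .
\]
Thus \eqref{eq:competitor} has probability at most $e^{-(I-6\eta)D}=e^{-(1-\eps/2)ID}$.

Summing over the representatives and over $v$, the expected number of errors on the event \eqref{eq:noise} is at most $Cne^{-(1-\eps/2)ID}$. Since $D\to\infty$, Markov's inequality gives the stated bound. If $\liminf ID/\log n>1$ and $\eps$ is small, this bound is less than one.
\end{proof}

\subsection{Optimality of the threshold}\label{sec:lower}

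\begin{theorem}\label{thm:lower}
Consider the SGBM \eqref{eq:model} and assume \eqref{eq:regime}.
\begin{itemize}
\item[(i)] If $I=0$, there is $c>0$ such that every estimator misclassifies at least $cn$ nodes w.h.p.
\item[(ii)] If $I>0$ and $(1+\eps)ID\le\log n$ for some fixed $\eps>0$, then every estimator misclassifies at least $ne^{-(1+\eps)ID}\ge1$ nodes w.h.p.
\end{itemize}
In particular, exact recovery is impossible if $\limsup ID/\log n<1$.
\end{theorem}

\begin{remark}
In the model of \cite{ABD} we have $N=D=n$. By Theorems~\ref{thm:strong} and~\ref{thm:lower} and by \eqref{eq:twins}, exact recovery is possible if and only if $\fin$ is not almost everywhere equal to a translate of $\fout$. This covers the parameters for which the eigenvalue used in \cite{ABD} is not isolated, and also those with $\int\fin=\int\fout$. An example where recovery is impossible is $d=1$, $\fin(z)=\cos^2\pi z$, $\fout(z)=\sin^2\pi z$.
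\end{remark}

\begin{proof}
We shall reveal extra information, including a set $U$ of nodes and all labels outside it, with the following properties. W.h.p.\ $|U|\to\infty$, and $U$ consists of nodes with two labels $\alpha,\beta$, each in a proportion bounded away from zero. Given $A$ and the revealed information, these labels are arranged uniformly on $U$. The number of agreements on $U$ with any fixed guess then has mean at most $(1-c)|U|$ and variance $O(|U|)$. By Chebyshev's inequality and a union bound over the $k!$ permutations, every estimator makes at least $c|U|/2$ errors w.h.p.

Given $\alpha\ne\beta$ and $y$, put $Y_v=X_v-ry\,1(\sigma_v=\beta)$. These points are uniform, independent of each other and of $\sigma$. Once $Y_v$ is known, a node with label in $\{\alpha,\beta\}$ has one of the two types
\[
s_v^\alpha=(Y_v/r,\alpha),\qquad s_v^\beta=(Y_v/r+y,\beta).
\]

(i) Take $\alpha,\beta,y$ from \eqref{eq:twins}, let $U$ be the union of these two communities, and reveal $Y$. Almost surely, replacing $s_v^\alpha$ by $s_v^\beta$ changes no edge probability. So $A$ carries no information on the arrangement of the labels in $U$.

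(ii) Here $D$ is of order $\log n$, so $\rho=D/N\to0$. Choose $\alpha,\beta,y$ for which the supremum in \eqref{eq:I} is at most $(1+\eps/4)I$. Let $S$ be the set of nodes $v\le n/D^2$ with $\sigma_v\in\{\alpha,\beta\}$.

For $v,w\in S$ write $A_{vw}=B_{vw}B'_{vw}$, where, given the types, all factors are independent Bernoulli variables, with means $\rho$ and $W_{vw}$ respectively. Call $v\in S$ \emph{free} if $B_{vw}=0$ for every other $w\in S$ with $\|Y_v-Y_w\|\le(1+\|y\|)r$. A free node has no neighbour in $S$, however the labels on $S$ are arranged. A node of $S$ fails to be free with probability $O(\rho r^dn/D^2)=O(1/D)$. So w.h.p.\ the set $S'$ of free nodes has $(\pi_\alpha+o(1))n/D^2$ nodes of label $\alpha$, and similarly for $\beta$.

Reveal $S$, $Y$, the variables $B_{vw}$, the labels outside $S'$, and the subgraph induced by the complement of $S'$. The labels on $S'$ remain uniformly arranged. The rest of the graph consists of the rows $(A_{vj})_{j\notin S}$ for $v\in S'$. Given the labels, these rows are independent. Row $v$ has the product Bernoulli law $Q_v^\alpha$ or $Q_v^\beta$, with respective means $\rho p_j=\rho W(s_v^\alpha,s_j)$ and $\rho q_j=\rho W(s_v^\beta,s_j)$.

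Since $|S|=o(n)$, the proof of Lemma~\ref{lem:typical} applies to the pairs $(s_v^\alpha,s_v^\beta)$ and to sums over $j\notin S$. Together with \eqref{eq:grid} for a large $M$, it shows that w.h.p., for all $v\in S$,
\[
\sum_j(p_j+q_j)\le3N,\qquad\sup_{0<t<1}\sum_jh_t(p_j,q_j)\le(1+\eps/2)IN .
\]
This event is determined by the revealed information. On it, Lemma~\ref{lem:overlap} in the Appendix shows that $\min(Q_v^\alpha,Q_v^\beta)$ has total mass at least $p_*=e^{-(1+3\eps/4)ID}$.

We can therefore generate row $v$ as follows. With probability $p_*$, independently of the labels and of the other rows, draw it from the normalised measure $\min(Q_v^\alpha,Q_v^\beta)$. Otherwise draw it from the normalised remainder of $Q_v^{\sigma_v}$. Let $U$ be the set of nodes for which the first option is used, and reveal $U$ and the labels outside it. The rows in $U$ do not depend on the labels, so the labels on $U$ are uniformly arranged given $A$. W.h.p.\ the number of nodes of each of the two labels in $U$ is of order
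\[
\frac{np_*}{D^2}=ne^{-(1+\eps)ID}\cdot\frac{e^{\eps ID/4}}{D^2}.
\]
The first factor is at least one and the second tends to infinity, which proves (ii).
\end{proof}

\section{Exact recovery in the one-dimensional GBM}\label{sec:gbm}

In this section there are two communities of size $n/2$, and $a>b>0$ are fixed. Put $\ell=\log n$, and rescale the positions to $x_v=X_vn/\ell$, on a circle of length $n/\ell$. Two nodes with equal labels are adjacent when their distance is at most $a$, and two nodes with different labels when it is at most $b$. Each community has on average $\ell/2$ nodes per unit length. We identify arcs of bounded length with real intervals. Let $B_m(u)$ be the set of nodes at graph distance at most $m$ from $u$. The constants in this section are unrelated to the earlier ones.

\begin{theorem}\label{thm:gbm}
Let $b>0$, $a>1$ and $a-b>1/2$. Then Algorithm~\ref{alg:gbm} below achieves exact recovery, and w.h.p.\ it runs in time $n(\log n)^{O(1)}$.
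\end{theorem}

\begin{remark}
By \cite[Theorem~8]{GMPS}, if $a<1$ or $a-b<1/2$, then every estimator fails to recover the partition with probability $1-o(1)$. So Theorem~\ref{thm:gbm} is sharp.
\end{remark}

The difficulty is that node counts have large deviations in some places, where whole intervals may be empty. The plan is as follows. Near any point, one of the two communities has empty intervals of total length at most about $1$. Since $a>1$, this community contains long paths whose edges all have length almost $a$. We recognise these paths from the sizes of large graph balls, whose boundaries mostly avoid the atypical places. Since $2(a-b)>1$, there are enough such paths to determine every nearby label.

\subsection{Gaps and tight paths}

A \emph{gap} of label $\alpha$ in an arc $\Omega$ is a connected component of $\Omega\setminus\{x_v:\sigma_v=\alpha\}$. Given $\eps,M>0$, call a point $z$ \emph{regular} if, for every interval $\mathcal J\subset[z-M,z+M]$ and each label, the number of nodes with that label in $\mathcal J$ is within $\eps\ell$ of $|\mathcal J|\ell/2$. The next lemma, proved in the Appendix, contains all the probability needed for correctness.

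\begin{lemma}\label{lem:circle}
Under the assumptions of Theorem~\ref{thm:gbm}, the following hold.
\begin{itemize}
\item[(i)] There is $\delta>0$ such that w.h.p.\ $|B_1(u)\triangle B_1(v)|>\delta\ell$ for every edge $uv$ with $\sigma_u\ne\sigma_v$.
\item[(ii)] Fix $\eps,\eta,\Lambda>0$. W.h.p., in every arc of length at most $\Lambda$, the lengths of the gaps longer than $\eta$, summed over both labels, add up to at most $2+\eps$.
\item[(iii)] Fix $\eps,M>0$. There is an integer $J$ such that for every fixed $\Lambda$, w.h.p.\ the irregular points of every arc of length $\Lambda$ can be covered by $J$ intervals of length $2M+1$.
\end{itemize}
\end{lemma}

We now fix the constants, all depending only on $a$ and $b$. Take $\delta$ from (i), and put
\[
\eps=\tfrac1{100}\min\{1,\ \delta,\ b,\ a-1,\ 2(a-b)-1\},
\]
\[
H=\lceil2/b\rceil,\qquad R=12H+8,\qquad M=(R+3)a .
\]
Take $J$ from (iii), an integer $L>2R+2J(2M+2)$, and $T=2L+3$. We use Lemma~\ref{lem:circle} for finitely many values of $\eta$ and $\Lambda$, and we assume from now on that its conclusions hold for them.

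\begin{lemma}\label{lem:connected}
Two nodes at distance at most $a$ are at graph distance at most $R$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:circle}(ii) with $\eta=b$ to the arc of length $4Ra$ centred at one of the nodes. For one label, say $1$, the gaps longer than $b$ have total length at most $1+\eps/2<a$. So all gaps of label $1$ are shorter than $a$, and fewer than $H$ of them are longer than $b$. Label $2$ has at most one gap longer than $a$, since $2a>2+\eps$.

Starting from a node, jump repeatedly to the farthest neighbour with the same label in a fixed direction. As long as no gap longer than $a$ is met, two jumps advance by more than $a$. From a node of label $2$, one of the two directions has no such gap. The nodes reached after $0,2,\dots,2H$ jumps lie in distinct gaps of label $1$, and one of these gaps has length at most $b$. Hence each of our two nodes is within $2H+1$ steps of a node of label $1$. These two nodes of label $1$ are at distance at most $(4H+3)a$, so they are joined by a path with at most $2(4H+3)$ edges. The total is at most $R$.
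\end{proof}

A \emph{tight path at $z$} is a path $(w_j)_{|j|\le T}$ in the graph whose nodes all have the same label and satisfy $|x_{w_j}-z-ja|\le\eps$.

\begin{lemma}\label{lem:tight}
For every point $x$ there are a label $\alpha$ and a set $Z\subset[x-3a,x+3a]$ with two properties. There is a tight path of label $\alpha$ at every $z\in Z$. Every interval $\mathcal J\subset[x-3a,x+3a]$ of length at most $a$ satisfies $\mathrm{Leb}(\mathcal J\setminus Z)\le1+\eps$.
\end{lemma}

\begin{proof}
Let $\Omega=[x-(T+5)a,x+(T+5)a]$ and $S=\lceil12(2T+1)/\eps\rceil$. Put $\eta_i=2^{-i}\eps/(2T+1)$ for $1\le i\le S$. By Lemma~\ref{lem:circle}(ii), for some label $\alpha$ the gaps in $\Omega$ longer than $\eta_S$ have total length at most $1+\eps/2$. We consider only gaps of this label.

Let $g_i$ be the number of gaps longer than $\eta_i$. A gap contributes at most twice its length to $\sum_i\eta_ig_i$, so this sum is at most $3$. Choose $i$ with $\eta_ig_i\le3/S$, and put $\eta=\eta_i$. Extend every gap longer than $\eta$ by $(2T+1)\eta$ on both sides, and let $V$ be the union of the extended gaps. Then
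\[
\mathrm{Leb}(V)\le1+\eps/2+6(2T+1)/S\le1+\eps .
\]
Put $Z=[x-3a,x+3a]\setminus(V+a\Z)$. The set $V+a\Z$ meets an interval of length $a$ in measure at most $\mathrm{Leb}(V)$, which gives the second property.

Let $z\in Z$, and put $y_{-T}=z-Ta$. Recursively, let $w_j$ be the last node of label $\alpha$ at or before $y_j$, and put $y_{j+1}=x_{w_j}+a$. We show by induction that for $|j|\le T$,
\[
0\le z+ja-y_j\le(j+T)\eta\qquad\text{and}\qquad0\le y_j-x_{w_j}\le\eta .
\]
The first bound is trivial for $j=-T$. If it holds for $j$, then $y_j$ is not in a gap longer than $\eta$, because $z+ja\notin V$. This gives the second bound for $j$, and hence the first bound for $j+1$. Consecutive nodes are thus at a distance between $a-\eta$ and $a$, and $|x_{w_j}-z-ja|\le(2T+1)\eta\le\eps$.
\end{proof}

Call a node \emph{rigid} if it is the node $w_j$ of some tight path, with $|j|\le L+3$. A rigid node $w$ is the centre $u_0$ of a path $(u_i)_{|i|\le L}$ of one label with $|x_{u_i}-x_w-ia|\le2\eps$. By Lemma~\ref{lem:tight}, every point is within $\frac12+2\eps<a$ of a rigid node.

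\subsection{Measuring distances with graph balls}

For nodes $u,v$ at graph distance at most $2$, define the observable \emph{spread}
\[
\mathrm{sp}(u,v)=\frac1\ell\ \operatorname*{median}_{R<m\le L}\Big(|B_m(u)\cup B_m(v)|-\max_{w\in B_R(u)}|B_m(w)|\Big).
\]
Put $d_*(u,v)=|x_u-x_v|$ if $\sigma_u=\sigma_v$, and $d_*(u,v)=\max(|x_u-x_v|,a-b)$ otherwise.

\begin{proposition}\label{prop:spread}
For all nodes $u,v$ at graph distance at most $2$,
\[
\mathrm{sp}(u,v)\le d_*(u,v)+15\eps .
\]
If both nodes are rigid, then also $\mathrm{sp}(u,v)\ge d_*(u,v)-26\eps$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:circle}(iii), at most $J(2M+2)$ of the points $x_u+ma$ with $|m|\le L$ are irregular. So for more than half of the integers $m\in(R,L]$, both points $x_u\pm ma$ are regular. It suffices to prove the two bounds for the term of the median given by such an $m$.

Let $B_m^*(w)$ consist of the nodes with label $\sigma_w$ within distance $ma$ of $w$, and of the nodes with the other label within distance $(m-1)a+b$. A path that changes label has an edge of length at most $b$, so $B_m(w)\subset B_m^*(w)$.

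(i) We claim that for every $w\in B_R(u)$,
\begin{equation}\label{eq:ideal}
\Big|\,|B_m^*(u)\cup B_m^*(v)|-|B_m^*(w)|-d_*(u,v)\ell\,\Big|\le4\eps\ell .
\end{equation}
Each of the two sets consists of the nodes of label $1$ in one interval and the nodes of label $2$ in another. Let $t=|x_u-x_v|\le2a$. If $\sigma_u=\sigma_v$, the total length of the two intervals for the union exceeds that for $B_m^*(w)$ by $2t$. If $\sigma_u\ne\sigma_v$, each interval for the union has length $2ma+(t-(a-b))_+$, while the total for $B_m^*(w)$ is $4ma-2(a-b)$. In both cases the excess is $2d_*(u,v)$. All left endpoints are within $M$ of $x_u-ma$, and all right endpoints are within $M$ of $x_u+ma$. Regularity, applied to the four intervals between corresponding endpoints, gives \eqref{eq:ideal}.

(ii) We claim that for every rigid $w$ with $|x_w-x_u|\le2a$,
\begin{equation}\label{eq:full}
|B_m^*(w)\setminus B_m(w)|\le11\eps\ell .
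\end{equation}
Let $(u_i)$ be the path centred at $w$. Consider a node $p$ with $t=x_p-x_w\ge0$; the other side is symmetric.
\begin{itemize}
\item Suppose that $\sigma_p=\sigma_w$ and $t\le ia-2\eps$ for some $1\le i\le m$. Then $p$ lies between two consecutive nodes among $u_0,\dots,u_i$, so $p\in B_i(w)$.
\item Suppose that $t\le(m-R)a$. Then $p$ is within distance $a$ of some $u_i$ with $0\le i\le m-R$, so $p\in B_m(w)$ by Lemma~\ref{lem:connected}.
\item Suppose that $\sigma_p\ne\sigma_w$ and $(m-R)a<t\le(m-1)a+b-5\eps$. The interval $[x_p-b,x_p-b+3\eps]$ is within $M$ of the regular point $x_u+ma$, so it contains a node of label $\sigma_w$. This node is adjacent to $p$, and it lies in $B_{m-1}(w)$ by the first case. So $p\in B_m(w)$.
\end{itemize}
The missing nodes of label $\sigma_w$ thus lie in two intervals of length $2\eps$, and those of the other label in two intervals of length $5\eps$. All four intervals are within $M$ of $x_u\pm ma$. By regularity there are at most $(2\cdot2\eps+2\cdot\frac72\eps)\ell$ missing nodes, which is \eqref{eq:full}.

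(iii) There is a rigid node $w$ within distance $a$ of $u$, and it lies in $B_R(u)$ by Lemma~\ref{lem:connected}. Applying \eqref{eq:ideal} and \eqref{eq:full} to it gives the upper bound. For the lower bound, apply \eqref{eq:full} to $u$ and to $v$, and \eqref{eq:ideal} to every $w\in B_R(u)$.
\end{proof}

\subsection{Strong consistency}

\begin{algorithm}[ht]
\caption{Clustering by tight paths.}\label{alg:gbm}
\KwInput{The graph, and the parameters $a,b$.}
\KwOutput{Labelling $\widehat\sigma$.}
Keep an edge $uv$ if $|B_1(u)\triangle B_1(v)|\le\delta\ell$ or $\mathrm{sp}(u,v)\ge a-28\eps$. Call the connected components of the kept edges \emph{classes}.\\
\For{every node $v$ and every class $\mathcal C$ that meets $B_R(v)$}{
Record that $v$ \emph{agrees} with $\mathcal C$ if some $w,w'\in\mathcal C\cap B_1(v)$ have $\mathrm{sp}(w,w')>2b+15\eps$.\\
Record that $v$ \emph{disagrees} with $\mathcal C$ if $\mathcal C$ contains an induced path $(p_j)_{|j|\le2R}$ that has $p_0\in B_R(v)$ and at most one node in $B_1(v)$.
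}
Label the nodes and the classes by $1$ and $2$ consistently with all records.
\end{algorithm}

In Algorithm~\ref{alg:gbm}, all balls and induced paths refer to the original graph.

\begin{proof}[Proof of Theorem~\ref{thm:gbm}]
(i) \emph{All records are correct.} Let $uv$ be an edge with $\sigma_u\ne\sigma_v$. It fails the first test by Lemma~\ref{lem:circle}(i). It fails the second because
\[
\mathrm{sp}(u,v)\le\max(b,a-b)+15\eps<a-28\eps .
\]
So all nodes of a class have the same label.

If $v$ agrees with $\mathcal C$, then $|x_w-x_{w'}|>2b$ by Proposition~\ref{prop:spread}. One of $w,w'$ is then a neighbour of $v$ at distance more than $b$, so $v$ has the label of $\mathcal C$.

Suppose that $v$ disagrees with $\mathcal C$. The path is induced and has one label, so $|x_{p_{j+1}}-x_{p_{j-1}}|>a$, and its positions are monotone. It therefore extends farther than $Ra$ on both sides of $p_0$. Since $|x_v-x_{p_0}|\le Ra$, the point $x_v$ lies between two consecutive nodes of the path. If $v$ had their label, both would be in $B_1(v)$. So $v$ has the other label.

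(ii) \emph{The tight paths near a node lie in one class.} Let $x$ be the position of a node, and take $\alpha$ and $Z$ from Lemma~\ref{lem:tight}. Choose a regular point $x+ma$ with $1\le m\le L$, and consider the nodes of label $\alpha$ within $2a$ of it. Two consecutive ones, $u$ and $v$, are at distance at most $3\eps$. The set $B_1(u)\triangle B_1(v)$ comes from four intervals of length at most $3\eps$, with one label in each. It has at most $10\eps\ell\le\delta\ell$ nodes, so the edge $uv$ is kept. Hence all these nodes lie in one class $\mathcal C$.

Now take a tight path of label $\alpha$ at some $z\in Z$. Its nodes $w_j$ with $|j|\le L+3$ are rigid, and consecutive ones are at distance at least $a-2\eps$. By Proposition~\ref{prop:spread}, the edges between them are kept. One of them is within $a$ of $x+ma$, so all of them lie in $\mathcal C$.

(iii) \emph{Every node $v$ with $|x_v-x|\le a$ has a record with $\mathcal C$.} Suppose first that $\sigma_v\ne\alpha$. Choose $z\in Z$ with $|z-x_v|\le\frac12+\eps$, and take a tight path of label $\alpha$ at $z$. For $j\ne0$,
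\[
|x_{w_j}-x_v|\ge a-\tfrac12-2\eps>b ,
\]
so $w_j$ is not adjacent to $v$. The path $(w_j)_{|j|\le2R}$ is induced and lies in $\mathcal C$, and $w_0\in B_R(v)$ by Lemma~\ref{lem:connected}. So $v$ disagrees with $\mathcal C$.

Suppose now that $\sigma_v=\alpha$. The set $Z\setminus(x_v-\eps,x_v+\eps)$ meets every subinterval of $[x-3a,x+3a]$ of length $1+4\eps$. So there are $z_1,z_2\in Z$ with
\[
z_1\le x_v-\eps,\qquad z_2\ge x_v+\eps,\qquad z_2-z_1\le1+5\eps .
\]
Let $w$ be the node of index $1$ on the tight path at $z_1$, and let $w'$ be the node of index $-1$ on the tight path at $z_2$. Then $x_w\in[x_v,x_v+a]$ and $x_{w'}\in[x_v-a,x_v]$, so both nodes are in $\mathcal C\cap B_1(v)$. They are rigid, and $x_w-x_{w'}\ge2a-1-7\eps$. Therefore
\[
\mathrm{sp}(w,w')\ge2a-1-33\eps>2b+15\eps ,
\]
and $v$ agrees with $\mathcal C$.

(iv) \emph{Conclusion.} Consecutive nodes on the circle are at distance at most $a$, since otherwise both labels would have a gap longer than $a$ between them, contrary to Lemma~\ref{lem:circle}(ii). By (iii), any two consecutive nodes have records with a common class. By (i), the records therefore determine $\sigma$ up to exchanging the two labels.

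By Chernoff's bound, w.h.p.\ every arc of a given bounded length contains $O(\log n)$ nodes. Every test examines tuples of bounded size in a graph ball of bounded radius, so the running time is $n(\log n)^{O(1)}$.
\end{proof}

\section{Conclusions and future research}\label{sec:conclusion}

We have located the threshold for exact recovery with hidden positions in two settings. The first is the general SGBM with $N/\log n\to\infty$, and the second is the one-dimensional GBM with logarithmic degrees. In both, a polynomial-time algorithm reaches the threshold.

When $N$ is of order $\log n$, our results do not cover soft connectivity functions or dimensions $d\ge2$. We also do not treat parameters exactly on the thresholds, or the inhomogeneous latent spaces of \cite{ASV}. Finally, the algorithms were designed for the proofs, and the constants in Algorithm~\ref{alg:gbm} are large. It would be useful to reach the same thresholds with methods suited to graphs of moderate size.

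\begin{thebibliography}{99}
\small
\bibitem{ABS} E.~Abbe, F.~Baccelli and A.~Sankararaman. Community detection on Euclidean random graphs. \emph{Information and Inference} 10(1):109--160, 2021.
\bibitem{AS} E.~Abbe and C.~Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.
\bibitem{Allem} L.~E.~Allem, K.~Avrachenkov, C.~Hoppen, H.~Manjunath and L.~S.~Sibemberg. Multi-community spectral clustering for geometric graphs. arXiv:2508.00893, 2025.
\bibitem{ABD} K.~Avrachenkov, A.~Bobu and M.~Dreveton. Higher-order spectral clustering for geometric graphs. \emph{Journal of Fourier Analysis and Applications} 27:22, 2021.
\bibitem{AKL} K.~Avrachenkov, B.~R.~V.~Kumar and L.~Leskel\"a. Community detection on block models with geometric kernels. arXiv:2403.02802.
\bibitem{ASV} K.~Avrachenkov, L.~S.~Sibemberg and A.~Van Werde. Spectral graph clustering with inhomogeneous latent geometry. arXiv:2608.11321, 2026.
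\bibitem{BvH} A.~S.~Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Annals of Probability} 44(4):2479--2506, 2016.
\bibitem{Chatterjee} S.~Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Annals of Statistics} 43(1):177--214, 2015.
\bibitem{Chien} E.~Chien, A.~M.~Tulino and J.~Llorca. Active learning in the geometric block model. \emph{AAAI}, 3641--3648, 2020.
\bibitem{DDHM} V.~Dani, J.~D\'iaz, T.~P.~Hayes and C.~Moore. Reconstruction of random geometric graphs: breaking the $\Omega(r)$ distortion barrier. arXiv:2107.14323.
\bibitem{EN} M.~Esmaeili and A.~Nosratinia. Community detection with known, unknown, or partially known auxiliary latent variables. arXiv:2301.04088, 2023.
\bibitem{Ester} M.~Ester, H.-P.~Kriegel, J.~Sander and X.~Xu. A density-based algorithm for discovering clusters in large spatial databases with noise. \emph{KDD}, 226--231, 1996.
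\bibitem{GMPS} S.~Galhotra, A.~Mazumdar, S.~Pal and B.~Saha. Community recovery in the geometric block model. \emph{Journal of Machine Learning Research} 24(338):1--53, 2023. arXiv:2206.11303.
\bibitem{GMZZ} C.~Gao, Z.~Ma, A.~Y.~Zhang and H.~H.~Zhou. Achieving optimal misclassification proportion in stochastic block model. arXiv:1505.03772, 2015.
\bibitem{GJ} J.~Gaudio and A.~Jin. Exact recovery in the geometric SBM. arXiv:2512.22773, 2025.
\bibitem{GNW} J.~Gaudio, X.~Niu and E.~Wei. Exact community recovery in the geometric SBM. \emph{SODA}, 2158--2184, 2024.
\bibitem{YuSu} F.~Yu and Y.~Su. Exact recovery in the geometric block model via graph repair. arXiv:2612.38401, 2026.
\end{thebibliography}

\appendix
\section{Auxiliary results}

\subsection{Overlap of two product measures}

The following is the classical change-of-measure bound, in a form that allows the means to vanish.

\begin{lemma}\label{lem:overlap}
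Let $\rho\to0$ and $D\to\infty$, and fix $I'>0$. Let $Q_0,Q_1$ be product Bernoulli laws with means $\rho p_j$ and $\rho q_j$, where $p_j,q_j\in[0,1]$. Suppose that $\rho\sum_j(p_j+q_j)\le3D$, and that $\rho\sum_jh_t(p_j,q_j)\le I'D$ for all $t\in(0,1)$. Then $\min(Q_0,Q_1)$ has total mass at least $e^{-(I'+o(1))D}$, uniformly over such laws.
\end{lemma}

\begin{proof}
The function $\Psi(t)=\log\sum_xQ_0(x)^{1-t}Q_1(x)^t$ is convex and nonpositive on $(0,1)$. Uniformly in $t$,
\[
\Psi(t)=\sum_j\log\Big(\rho p_j^{1-t}q_j^t+(1-\rho p_j)^{1-t}(1-\rho q_j)^t\Big)=-\rho\sum_jh_t(p_j,q_j)+O(\rho D),
\]
so $\Psi(t)\ge-(I'+o(1))D$. Fix $\delta\in(0,\frac14)$, and let $t$ minimise $\Psi$ on $[\delta,1-\delta]$. Define the probability measure $Q_t=e^{-\Psi(t)}Q_0^{1-t}Q_1^t$, and put $G=\log(Q_1/Q_0)$ on its support. On this support,
\[
\min(Q_0,Q_1)=e^{\Psi(t)}e^{\phi(G)}Q_t,\qquad\phi(x)=\min(-tx,(1-t)x).
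\]

The mean of $G$ under $Q_t$ is $\Psi'(t)$. It is zero if $t$ is an interior point. If $t=\delta$, convexity gives
\[
0\le\Psi'(\delta)\le\frac{\Psi(1/2)-\Psi(\delta)}{1/2-\delta}\le4|\Psi(\delta)| ,
\]
and the case $t=1-\delta$ is symmetric. In all cases $\phi(\Psi'(t))\ge4\delta\Psi(t)$.

Under $Q_t$ the coordinates are independent, and those with $p_jq_j=0$ are constant. Hence
\[
\operatorname{Var}G\le C\rho\sum_{j:\,p_jq_j>0}p_j^{1-t}q_j^t\Big(1+\log^2\frac{q_j}{p_j}\Big)\le C_\delta D ,
\]
because $x^\delta\log^2x$ is bounded on $(0,1]$. The function $\phi$ is $1$-Lipschitz. By Jensen's inequality, the total mass is therefore at least $\exp\big((1+4\delta)\Psi(t)-\sqrt{C_\delta D}\big)$. Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Number of nodes in intervals of the circle}

\begin{proof}[Proof of Lemma~\ref{lem:circle}]
We condition on the labels throughout.

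(i) Let $\sigma_u\ne\sigma_v$, and condition on $x_u$ and $x_v$. For each label, the neighbours of $u$ and of $v$ with that label are given by two intervals, of lengths $2a$ and $2b$ in some order. Their symmetric difference has length at least $2(a-b)$. So $|B_1(u)\triangle B_1(v)|$ dominates a binomial variable $Y$ with parameters $n-2$ and $2(a-b)\ell/n$. For $\lambda>0$,
\[
\pr(Y\le\delta\ell)\le e^{\lambda\delta\ell}\,\E e^{-\lambda Y}\le n^{\lambda\delta-2(a-b)(1-e^{-\lambda})+o(1)} .
\]
Since $2(a-b)>1$, this is at most $n^{-1-c}$ if we take $\lambda$ large and then $\delta$ small. Each of the fewer than $n^2$ pairs is an edge with probability $2b\ell/n$, and a union bound proves (i).

For the other two parts, divide the circle into blocks of equal length $g$, where $g$ converges to a small positive constant.

(ii) Take $g\le\eps\eta/(8\Lambda)$. An arc of length at most $\Lambda$ has at most $2\Lambda/\eta$ gaps longer than $\eta$. Shrinking each of them to a union of blocks loses a total length of at most $\eps/2$. So if the claim fails, some arc of length $\Lambda$ contains two unions of blocks $V_1,V_2$, with $\mathrm{Leb}(V_1)+\mathrm{Leb}(V_2)\ge2+\eps/2$, such that $V_\alpha$ has no node of label $\alpha$. For given $V_1,V_2$, this has probability
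\[
\prod_{\alpha=1,2}\Big(1-\mathrm{Leb}(V_\alpha)\frac{\ell}{n}\Big)^{n/2}\le n^{-1-\eps/4}.
\]
There are $O(n)$ choices of $(V_1,V_2)$, which proves (ii).

(iii) Call a block \emph{bad} if, for some label, its number of nodes differs from $g\ell/2$ by more than $g^2\ell$. Suppose that no bad block meets $[z-M,z+M]$. Compare a subinterval $\mathcal J$ with the unions of the blocks that it contains and that it meets. For each label, its number of nodes then differs from $|\mathcal J|\ell/2$ by at most $\big(g+(2M/g+2)g^2\big)\ell$. Take $g<\frac12$ so small that this is at most $\eps\ell$. Then every irregular point is within $M$ of a bad block.

It remains to find $J$, independent of $\Lambda$, such that w.h.p.\ no arc of length $\Lambda+2M$ meets more than $J$ bad blocks. Take $J=4j$. Among $4j$ bad blocks, some $j$ deviate in the same direction for the same label. The number of nodes of that label in $j$ given blocks is binomial with mean $jg\ell/2$. By Chernoff's bound, it deviates by more than $jg^2\ell$ with probability at most $2n^{-2jg^3/3}$. Choose $j$ so that this is at most $n^{-2}$. For every fixed $\Lambda$ there are $O(n)$ choices of the $j$ blocks, and a union bound completes the proof.
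\end{proof}

\end{document}
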